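# Time-optimal decompositions in $SU(N)$ are hard to compute.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ generate $su_N$, and let $T(g)$ be the infimum of the total time over decompositions of $g\in SU_N$ into exponentials $\exp(tX)$, $\exp(tY)$ with $t>0$. For $N=2$ the optimal decompositions were described explicitly by Billig. We show that for every sufficiently large $N$, and every fixed pair with algebraic entries outside a proper algebraic subset, approximating $T(g)$ within any constant factor is PSPACE-hard. The only input is the rational matrix $g$. For the same pairs, computing the sub-Riemannian distance to a given number of digits is PSPACE-complete. For large $N$ we also construct a finite set of controls, and a pair of controls one of which has zero cost, for which no algorithm approximates the optimal time within a constant factor.

## 0. Introduction.

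A quantum processor with $N$ levels carries out a computation $g\in SU_N$ by switching between the Hamiltonians available to it. If $S\subset su_N$ is the set of these controls, then a program for $g$ is a decomposition
$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad C_i\in S,\quad t_i>0,\tag{0.1}$$
and its running time is $t_1+\dots+t_n$. When $S$ generates $su_N$, every $g$ has such a decomposition ([5], Chapter 6), and two generic controls are enough. We write $T_S(g)$ for the infimum of the running times.

Billig [2] posed the problem of determining $T_S(g)$ and solved it for two controls in $SU_2$. There the optimal decompositions form explicit families with at most three time parameters. He also treated the limit in which one control costs nothing, and expressed the hope that the problem could be solved more generally. Explicit solutions are known for some other systems with much symmetry [8], and lower bounds can be certified numerically [14].

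In this paper we show that for large $N$ there is no efficient solution unless P = PSPACE, even for one fixed generic pair. Take any $X,Y\in su_N$ with algebraic entries outside a certain proper algebraic subset. We prove that approximating $T_{\{X,Y\}}(g)$ within a constant factor is PSPACE-hard, and that a version of this problem which tolerates small errors in $g$ is PSPACE-complete. When negative times are allowed, or the time is replaced with the sub-Riemannian distance, computing the optimum to a given number of digits is PSPACE-complete (Theorem 2.4). For the same pairs it is undecidable whether a given semialgebraic set contains a point $(g,t)$ with $T_{\{X,Y\}}(g)\le t$ (Theorem 2.6).

For specially chosen controls the optimal time is not computable at all. For all large $N$ we construct a finite generating set for which no algorithm approximates $T_S(g)$, for rational $g$, within a constant factor. We also do this with two controls, one of which has zero cost (Theorem 3.2). Both statements remain true for measurable controls with values in the convex hull.

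Earlier hardness results treat the system as a part of the input. This is the case for the NP-hardness of controllability [18], [7], for the undecidability of quantum control with a discrete set of operations [3], and for the undecidability of membership in a semigroup generated by matrix exponentials [16]. The last result is the closest to ours, but it uses non-compact groups and unbounded time. Kawamura [6] obtained PSPACE-completeness for a fixed, specially built Lipschitz differential equation. Optimal cost functions that are not subanalytic were found in [11].

Our method is to encode a counter machine as a motion whose mistakes are measured by the integral of a square. Integrals of this kind are the source of rigid curves in sub-Riemannian geometry, and we borrow an estimate from that subject [10]. The device of running a machine with geometrically shrinking steps comes from the theory of hybrid systems [1], [4]. The main difficulty is that the matrix $g$ records much more about a computation than its result, and yet we must write $g$ down without running the machine. We overcome it by inserting additional moves that bring all of this extra information to a value known in advance.

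Our values of $N$ are large, and we have not tried to reduce them. We do not know whether $T_S(g)$ can be uncomputable for two controls that both have positive cost.

## 1. Optimal time and counter machines.

We use the operator norm. A matrix is *rational* if its entries lie in $\mathbb Q(i)$. Numbers given to an algorithm are written in binary. Constants in $O(\cdot)$ may depend on the controls and on the machine, but never on the input.

A *trajectory* of duration $t$ is a solution of $U'=UC$, $U(0)=1$, where $C$ is a measurable function on $[0,t]$ with values in the convex hull of $S$. The *relaxed time* $\overline T_S(g)$ is the infimum of the durations of trajectories ending at $g$. Clearly $\overline T_S\le T_S$.

We begin with two standard facts.

**Lemma 1.1.** Let $X,Y\in su_N$, with $Y=\mathrm{diag}(i\omega_1,\dots,i\omega_N)$. Join $j$ and $k$ by an edge if $X_{jk}\ne0$ and the gap $|\omega_j-\omega_k|$ is non-zero and is not shared by another pair. If this graph is connected, then $X,Y$ generate $su_N$.

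**Proof.** Polynomials in $\mathrm{ad}\,Y$, applied to $X$, produce the real root plane of each edge. The root planes of a connected graph generate $su_N$. ∎

**Lemma 1.2.** Let $X,Y$ generate $su_N$. There are an integer $\nu\ge1$ and a product
$$b(\epsilon)=\exp(\epsilon t_1C_1)\cdots\exp(\epsilon t_kC_k),\qquad C_i\in\{X,Y\},$$
with rational $t_i>0$, such that for all small $\epsilon>0$ the inequality $\|g-b(\epsilon)\|\le\epsilon^\nu$ implies $T_{\{X,Y\}}(g)\le\epsilon$.

**Proof.** Let $k=N^2-1$. By Krener's theorem [9], there are $C_1,\dots,C_k$ such that the Jacobian of the map $t\mapsto\prod\exp(t_iC_i)$ is not identically zero. Being analytic, it is non-zero at a positive rational point $t$ with $\sum t_i\le1/2$. At $\epsilon t$ its absolute value is then at least $\epsilon^j$, for some integer $j\ge2$ and all small $\epsilon$. The first two derivatives of the map are bounded. By the inverse function theorem, the image of a ball of radius comparable to $\epsilon^j$ around $\epsilon t$ contains a ball of radius comparable to $\epsilon^{2j}$. Take $\nu=2j+1$. ∎

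Let us introduce our model of computation. A *machine* has a finite set of states $Q$, integer counters $\zeta\in\mathbb Z^k$, and finitely many instructions. Each instruction leads from a state $q$ to a different state $q'$ and has one of three types:

* an *addition* adds a fixed vector $\Delta$ to $\zeta$;
* a *test* changes no counter, and may be executed only if a specified counter is zero;
* a *doubling* multiplies all counters by $2$.

Several instructions may leave the same state. We require that two states are joined by at most one instruction, counting both directions. This can always be arranged by inserting states. A *computation* is a sequence of legal steps. On input $a$ the machine starts in a state $q_0$, with $a$ in its first counter and zeros in the others. There is also a distinguished final state $q_f$.

These machines simulate the usual counter machines with non-negative counters [12]. The only missing operation is the check that a counter $\zeta_i$ is positive. To perform it, take an auxiliary counter equal to zero. Move units from $\zeta_i$ to it, at least once, and test $\zeta_i=0$. Then move units back and test the auxiliary counter. This routine can be completed precisely when $\zeta_i>0$, and then it takes $O(\zeta_i)$ steps and restores the counters. A computation that overshoots never leaves its loop. In the same way, by subtracting $2$ at a time in the first loop, which may now be skipped, we can halve an even non-negative counter.

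Next we turn a machine into a geometric object. Consider the space of vectors $y=(s,z)\in\mathbb R^Q\times\mathbb R^k$. A configuration $(q,\zeta)$, reached after $m$ doublings, is represented by the point $h(e_q,\zeta)$ with $h=2^{-m}$. We denote the initial point by $y_0$. To an instruction $c$ from $q$ to $q'$ we assign, according to its type, the vector
$$v_c=(e_{q'}-e_q,\Delta),\qquad (e_{q'}-e_q,0),\qquad\text{or}\qquad(\tfrac12e_{q'}-e_q,0).$$
The *guards* of $c$ are the coordinates $s_p$ with $p\ne q,q'$, together with $z_i$ if $c$ tests the $i$-th counter. They vanish on $v_c$. A legal step is a translation by $hv_c$, during which all guards of $c$ vanish. Let $d_c(y)^2$ be the sum of the squares of the guards.

A *motion* is a family of non-decreasing Lipschitz functions $n_c(t)$ with $n_c(0)=0$. It determines a curve $y=y_0+\sum n_cv_c$. We say that $c$ is *used* when $n_c$ grows. The *length* of a motion is the terminal value of $\sum n_c$, and its *defect* is
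$$W=\sum_c\int d_c(y)^2\,dn_c .$$
A computation gives a motion of zero defect. The following converse allows a defect that is only polynomially small in the length.

**Proposition 1.3.** For each machine there is $\theta>0$ with the following property. Suppose that no computation on input $a$ reaches $q_f$, and that each contains at most $m$ doublings. Let $R\ge1$. Then at every moment of a motion of length at most $R$ and defect at most $\theta(2^mR)^{-9}$, we have $s_q\ge2^{-m}/10$ for some $q\ne q_f$.

**Proof.** Put $\delta_0=\theta^{1/3}(2^mR)^{-3}$. The parts of the measures $dn_c$ on which $d_c(y)>\delta_0$ have total mass at most $\delta_0$. Let us delete them. For some $\delta=O(\delta_0)$, the new curve is $\delta$-close to the old one, and an instruction is now used only when its guards are at most $\delta$ in absolute value.

We follow the new motion in stages. We claim that after $j$ completed stages there is a computation of $j$ steps, ending at a point $h(e_q,\zeta)$, such that
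$$|s_p|\le\delta\ \ (p\ne q),\qquad |s_q-h|=O(j\delta),\qquad |z-h\zeta|=O(j^2\delta).\tag{1.1}$$
Each completed stage will have length at least $2^{-m-1}$, so that $j\le2^{m+1}R$. For small $\theta$, both $\delta$ and the errors in (1.1) are therefore less than $2^{-m}/100\le h/100$.

Assume (1.1). While $s_q>\delta$, only instructions incident with $q$ can be used. Thus each $s_p$ with $p\ne q$ is changed by at most one instruction, and is monotone. Until one of the $|s_p|$ reaches $2\delta$, every instruction is used by an amount at most $6\delta$, and $y$ moves by $O(\delta)$. After that moment, and while $s_q>\delta$, the only available instruction is the one, $c$, that joins $p$ and $q$.

If $c$ leads into $q$, then $s_q$ cannot decrease, and this situation persists to the end.

Suppose $c$ leads from $q$ to $p$. It has already been used in this stage. So if it is a test, then the tested coordinate was at most $\delta$ in absolute value, and the corresponding integer $\zeta_i$ is zero. Hence $c$ extends the computation, and in particular $p\ne q_f$. The curve now follows $v_c$, along which $s_q+2s_p$ does not decrease. The stage is completed if $s_q$ falls to $\delta$. In that case $c$ has been used by an amount equal to the initial value of $s_q$, up to $O(\delta)$. The state coordinates other than $s_p,s_q$ are guards of $c$, so they are at most $\delta$ in absolute value. This gives (1.1) for $j+1$.

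In all cases, throughout the stage some $s_p$ with $p\ne q_f$ is at least $h/6$. Returning to the original curve, we obtain the claim. ∎

## 2. Optimal time for a generic pair.

We shall use two machines without doublings.

Fix a PSPACE-complete set $\mathcal L$ of positive integers. A counter machine decides whether $b\in\mathcal L$ in $2^{\mathrm{poly}(\log b)}$ steps, by storing the tape of a Turing machine in its counters [12]. Our first machine $\mathcal M$ works as follows. From $q_0$ it chooses a number $b$, stores it in $\zeta_2$, and runs the decision procedure on a copy. If $b\notin\mathcal L$, it stops. Otherwise it clears its working counters and enters a state $q_1$. From $q_1$ it may follow one of two routines:

* decrease $\zeta_2$ repeatedly, test it, and return to $q_0$;
* decrease $\zeta_1$ and $\zeta_2$ together, test both, and enter $q_f$.

On input $a$, the state $q_f$ is reachable if and only if $a\in\mathcal L$.

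The second machine $\mathcal M'$ simulates a universal counter machine, and after halting clears its counters and enters $q_f$. Let $K_0$ be six times the larger of the numbers of instructions of $\mathcal M$ and $\mathcal M'$. This is an absolute constant.

We call a pair $X,Y$ *free* if it generates $su_N$ and the monomials of degree at most $K_0$ in the matrices $X,Y$ are linearly independent.

For $N\ge2^{K_0+1}$, the free pairs form the complement of a proper algebraic subset. Indeed, both conditions say that certain minors do not all vanish. The first can be satisfied by Lemma 1.1. The second holds for the two operators of left multiplication in the free associative algebra truncated above degree $K_0$. These are traceless, and $su_N$ is Zariski dense in $sl_N(\mathbb C)$. Freeness is preserved by rescaling $Y$, so unequal positive costs are included.

We consider words in the letters $c^{\pm1}$, where $c$ runs over the instructions. A word is *positive* if it contains no inverses. A *walk* for input $a$ is a word that leads from the initial configuration to $(q_f,0)$, where $c$ denotes a legal step and $c^{-1}$ a legal step taken backwards. Two words are *$K$-equivalent* if the substitution $c\mapsto1+\xi_c$, with non-commuting variables $\xi_c$, gives power series that agree in degrees at most $K$. For a word of length $l$, the absolute values of the coefficients of degree $j$ add up to at most $l^j$.

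The next proposition lets us write down the target without knowing the computation.

**Proposition 2.1.** For every $K\ge1$ there is a polynomial-time algorithm that assigns to $a$ a walk $\rho_a$ of $\mathcal M$ for input $a$, written as a product of a bounded number of powers of fixed words. If $a\in\mathcal L$, then $\rho_a$ is $K$-equivalent to a positive word of no greater length.

**Proof.** For $b\in\mathcal L$ let $\pi_b$ be the computation from $q_0$ to $q_1$ that chooses $b$. For any $b$, let $\alpha_b$ and $\beta_b$ be the two routines from $q_1$, with $b$ repetitions of their loops. Let $\Sigma$ be the monoid generated by the words $\pi_b\alpha_b$, $b\in\mathcal L$. For every input, its elements are computations that return to the initial configuration.

We work in the group of words modulo $K$-equivalence. For $u,v\in\Sigma$, the $2^l$ products of $l$ factors $u,v$ take only polynomially many values. So two of them coincide. Cancelling their common ending gives $u'u=v'v$ with $u',v'\in\Sigma$. It follows that $\Gamma=\Sigma^{-1}\Sigma$ is a group. (This is a classical property of nilpotent groups, see [15].)

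Let $B\ge2$ be an integer. By induction on $j=0,\dots,K$ we construct words $\sigma_j\in\Sigma$, depending only on $B$, with the following property: for every word $w$ of length at most $B$ that represents an element of $\Gamma$, the word $\sigma_jw$ is $j$-equivalent to a word $\omega\in\Sigma$ of length $B^{O(1)}$.

For $j=0$ we take empty words. Suppose $\sigma_{j-1}$ and $\omega$ are given. Then
$$u=\omega^{-1}\sigma_{j-1}w\in\Gamma$$
has the form $1+(\text{terms of degree}\ge j)$. The degree $j$ parts of all such elements of $\Gamma$ form a lattice. Fix elements $u_1,\dots,u_k$ of this form that represent a basis of the lattice and its negatives. Fix also $p_i,p_i'\in\Sigma$ with $p_iu_i=p_i'$. These choices do not depend on $B$ or $w$.

The coefficients of $u$ have size $B^{O(1)}$. Hence $u$ is $j$-equivalent to $\prod u_i^{e_i}$ with $0\le e_i\le E$, where $E$ is a fixed power of $B$. Put
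$$\sigma_j=p_1^E\cdots p_k^E\,\sigma_{j-1}.$$
The $u_i$ are central modulo $j$-equivalence. Therefore $\sigma_jw$ is $j$-equivalent to
$$\Big(\prod_i p_i^{E-e_i}(p_i')^{e_i}\Big)\,\omega\in\Sigma,$$
which completes the induction.

Now choose $B=2^{\mathrm{poly}(\log a)}$ that bounds the length of $\pi_a\alpha_a$ whenever $a\in\mathcal L$, and set
$$\rho_a=\sigma_K\,\alpha_a^{-1}\beta_a .$$
This is a walk of the required form for every $a$. If $a\in\mathcal L$, take $w=(\pi_a\alpha_a)^{-1}$. We find that $\rho_a$ is $K$-equivalent to the positive word $\omega\pi_a\beta_a$. The claim about the length follows by comparing the terms of degree one. ∎

From now on $X,Y$ is a fixed free pair with algebraic entries. We treat three sets of controls together:
$$S_1=\{X,Y\},\qquad S_2=\{\pm X,\pm Y\},\qquad S_3=\{X\cos\alpha+Y\sin\alpha\mid\alpha\in\mathbb R\}.$$
The function $T_{S_3}$ is the sub-Riemannian distance from the identity.

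Let $K=\nu(K_0+1)$, with $\nu$ from Lemma 1.2. For a parameter $R\ge a$, which we always assume larger than a suitable constant, put
$$H=R^{40},\qquad L=4R^2H,\qquad\lambda=L^{-K-2}.$$

For $S_1$ and $S_2$ let $F=(X+Y)/2$ and $A=(X-Y)/2$. For $S_3$ let $F=X$ and $A=Y$. To a Lipschitz path $\gamma=(r,x)$ in the plane, starting at the origin, we assign the endpoint $U(\gamma)$ of the solution of
$$dU=\lambda U(F\,dr+A\,dx),\qquad U(0)=1.$$
We measure length by $\max(|dr|,|dx|)$ for $S_1,S_2$ and by the Euclidean norm for $S_3$. A trajectory of duration $\lambda l$ corresponds to a path of length at most $l$. In the case of $S_1$, the coordinate $r$ increases along this path.

Take either machine, number its instructions $1,\dots,M$, and let
$$p_c(x)=\prod_{j\ne c}\Big(\frac{x-j}{c-j}\Big)^2 .$$
Along any path $\gamma$ define
$$n_c=\frac1H\int p_c(x)\,dr,\qquad y=y_0+\sum_c n_cv_c,\qquad W=\sum_c\int d_c(y)^2\,dn_c .\tag{2.1}$$
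If $r$ is non-decreasing, then the $n_c$ form a motion with defect $W$.

**Lemma 2.2.** There are real linear functions $\hat r,\hat n_c,\hat W$ of a matrix $g$ with the following property. If $\gamma$ has length at most $2L$ and $\|g-U(\gamma)\|=O(\lambda^{K_0+1})$, then their values at $g$ differ from the terminal values of $r,n_c,W$ by $O(1/L)$. Their coefficients are fixed rational functions of $a$ and $R$ over the real algebraic numbers.

**Proof.** Iterating the differential equation gives
$$g=\sum_{|w|\le K_0}\lambda^{|w|}I_w(\gamma)\,w(F,A)+O\big((\lambda L)^{K_0+1}\big),$$
where $w$ runs over monomials and the $I_w$ are the iterated integrals of $dr$ and $dx$. By freeness, there are real linear functionals $\varphi_w$ dual to the matrices $w(F,A)$. Hence
$$I_w(\gamma)=\lambda^{-|w|}\varphi_w(g)+O(\lambda L^{K_0+1}),$$
and the error is $O(L^{-2})$.

A product of iterated integrals is a sum of iterated integrals whose order is the sum of the orders. So the terminal values of $r$, $n_c$ and $W$ are linear combinations of the $I_w$ with $|w|\le3(2M-1)\le K_0$. The coefficients are $O(a^2)$, and $a^2\le L$. It remains to substitute $\lambda^{-|w|}\varphi_w(g)$ for $I_w$. ∎

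When $R$ is a power of $2$, we assign a path $\gamma_c$ to each instruction. For $S_1$ and $S_2$ it is the path of the decomposition
$$\exp(\lambda cX)\,\big[\exp(\lambda X/H)\exp(\lambda Y/H)\big]^{H^2/2}\exp(\lambda cY).$$
For $S_3$ it consists of three segments with increments $(\sqrt H,c)$, $(H,0)$, $(\sqrt H,-c)$. In each case $x$ returns to zero. The length is at most $3H$ and exceeds the increment of $r$ by $O(R^{-20})$.

For a word $\rho$, let $\gamma_\rho$ be the concatenation of these paths, with inverse letters traversed backwards. If $\rho$ is positive, then $\gamma_\rho$ gives a decomposition of $U(\gamma_\rho)$ whose time is $\lambda$ times its length.

**Lemma 2.3.** If $\rho$ is a walk of length at most $R$, then at the end of $\gamma_\rho$
$$\sum_cn_c\le2R,\qquad y=(e_{q_f},0)+O(R^{-19}),\qquad W=O(R^{-17}).$$

**Proof.** Along $\gamma_c$ each $n_b$ is monotone and increases by $\delta_{bc}+O(R^{-20})$. Thus $y$ stays within $O(R^{-19})$ of the polygon of the walk, and $|y|=O(R)$. During a letter $c^{\pm1}$ we have $d_c(y)=O(R^{-19})$. So this letter contributes $O(R^{-38})+O(R^2R^{-20})$ to $W$. ∎

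Now we can prove our main result.

**Theorem 2.4.** Let $X,Y\in su_N$ be a fixed free pair with algebraic entries.

(a) For every constant $\Lambda\ge1$ the following promise problem is PSPACE-complete. Given a rational $g\in SU_N$ and rational $t,\eta>0$, distinguish between the cases

* $T_{S_1}(g')\le t$ for all $g'\in SU_N$ with $\|g'-g\|\le\eta$;
* $\overline T_{S_1}(g')>\Lambda t$ for all such $g'$.

In particular, approximating $T_{S_1}(g)$ or $\overline T_{S_1}(g)$ within any constant factor is PSPACE-hard.

(b) Let $S=S_2$ or $S_3$. Given a rational $g$ and a rational $\eta>0$, the number $T_S(g)$ can be computed with error at most $\eta$ in polynomial space, and this task is PSPACE-hard.

**Proof.** Given $a$, compute the walk $\rho=\rho_a$ of Proposition 2.1. Choose a power of two $R>\Lambda$ that exceeds $a$ and the length of $\rho$, with $\log R$ polynomial in $\log a$. Let $r_0$ be the terminal value of $r$ on $\gamma_\rho$, and put
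$$\epsilon=\lambda^{K_0+1},\qquad\eta=\epsilon^\nu/3=\lambda^K/3,\qquad t=4\lambda RH .$$
We take for $g$ a rational element of $SU_N$ with
$$\|g-U(\gamma_\rho)\,b(\epsilon)\|\le\eta .$$

Such a $g$ can be found in polynomial time. All exponents that occur have polynomially many digits, so repeated squaring evaluates $U(\gamma_\rho)b(\epsilon)$ to any polynomial number of digits. The result is close to $1$. Rounding its Cayley transform to a rational skew-hermitian matrix and transforming back gives a rational unitary matrix, and we divide its first column by its determinant.

Let $\|g'-g\|\le\eta$. We consider several cases.

*Suppose $a\in\mathcal L$.* Let $\omega$ be a positive word of length at most $R$ that is $K$-equivalent to $\rho$. Substitute $\xi_c=U(\gamma_c)-1=O(\lambda H)$ in the two power series. We get
$$\|U(\gamma_\omega)-U(\gamma_\rho)\|=O\big((\lambda RH)^{K+1}\big)=O(\lambda^K/L),$$
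which is at most $\eta$. Thus $U(\gamma_\omega)^{-1}g'$ is within $\epsilon^\nu$ of $b(\epsilon)$. By Lemma 1.2,
$$T_S(g')\le\lambda\cdot\mathrm{length}(\gamma_\omega)+\epsilon$$
for each of the three sets. The words $\omega$ and $\rho$ have the same signed numbers of letters, so $\gamma_\omega$ also ends at $r=r_0$. Its length is at most $3RH$, and at most $r_0+O(R^{-19})$. Therefore
$$T_S(g')\le t\qquad\text{and}\qquad T_S(g')\le\lambda(r_0+R^{-18}).\tag{2.2}$$

*Suppose $a\notin\mathcal L$.* Let $\gamma$ be a path of length at most $L$ with $U(\gamma)=g'$. Since $\|g'-U(\gamma_\rho)\|=O(\epsilon)$, Lemma 2.2 applies to $g'$ with both $\gamma$ and $\gamma_\rho$. By Lemma 2.3, at the end of $\gamma$ we have
$$r=r_0+O(1/L),\quad\sum n_c\le3R,\quad y=(e_{q_f},0)+O(R^{-19}),\quad W=O(R^{-17}).\tag{2.3}$$

If $\gamma$ comes from a trajectory for $S_1$, then the $n_c$ form a motion, and (2.3) contradicts Proposition 1.3 with $m=0$. Hence $\overline T_{S_1}(g')\ge\lambda L=Rt>\Lambda t$. This proves the hardness in (a).

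For $S_2$ and $S_3$ we claim that
$$T_S(g')\ge\lambda(r_0+2R^{-18}).\tag{2.4}$$
Otherwise there is a path $\gamma$ as above whose length exceeds the increment of $r$ by at most $e=3R^{-18}$. This excess is additive and non-negative, so the same bound holds on every subarc. In particular, the total decrease of $r$ is at most $e$.

We bound the effect of this backward movement as in [10]. The polynomial $p=\sum p_c$ is comparable to $(1+|x|)^{2M-2}$. Let $\mu$ and $x_*$ be the maxima of $p(x)$ and $|x|$ along $\gamma$. If $x_*<2$, then $\mu=O(1)$. If $x_*\ge2$, take a subarc on which $|x|$ stays in $[x_*/2,x_*]$ and crosses this interval. There $r$ gains at least $1-e$, and $p(x)$ is comparable to $\mu$. For a constant $\theta_1>0$ we obtain
$$\theta_1\mu-e\mu\le\int p(x)\,dr\le3RH .$$
In both cases $\mu=O(RH)$. The total decrease of the functions $n_c$ is thus at most $\mu e/H=O(R^{-17})$.

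The increasing parts of the $n_c$ form a motion of length at most $4R$. Its curve is within $O(R^{-17})$ of $y$, and $|y|=O(R)$. Its defect is therefore $W+O(R^{-15})=O(R^{-15})$. This again contradicts Proposition 1.3, and (2.4) follows. By (2.2) and (2.4), the value of $T_S(g)$ with error $\lambda R^{-18}/3$ decides whether $a\in\mathcal L$.

*It remains to give the algorithms.* Let $g,t,\eta$ now be arbitrary, with $\eta\le1$. Divide $[0,t]$ into $k$ equal intervals of length $\delta$, where $k$ is a large multiple of $(1+t)^2/\eta$. On each interval the increment of a trajectory is $\exp(\delta C)+O(\delta^2)$, with $C$ in the convex hull of $S\cup\{0\}$. Conversely, each such exponential is within $O(\delta^2)$ of a decomposition of time at most $\delta$.

We guess the $k$ elements $C$ one after another and keep only the current product, rounding to a small multiple of $\eta/k$. We accept if the result is within $\eta/2$ of $g$. This takes polynomial space, and by Savitch's theorem [17] it can be made deterministic. The procedure accepts if $T_S(g)\le t$. If it accepts, then $T_S(g')\le t$ for some $g'$ within $\eta$ of $g$. This completes (a).

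If $S=-S$, then Lemma 1.2 gives $|T_S(g)-T_S(g')|=O(\|g-g'\|^{1/\nu})$. So bisection in $t$ completes (b). ∎

**Remark 2.5.** Our hard instances lie exponentially close to the identity and need exponentially fine accuracy. The need for such accuracy is unavoidable for a fixed system: for bounded $t$, the last procedure is a search in a graph of size polynomial in $1/\eta$. The theorem says that this cost cannot be reduced to a polynomial in $\log(1/\eta)$ unless P = PSPACE.

The same construction gives a statement that needs no assumption from complexity theory.

**Theorem 2.6.** Let $X,Y$ be a fixed free pair with algebraic entries. No algorithm decides, for a given semialgebraic set $Z\subset SU_N\times\mathbb R$ defined over the real algebraic numbers, whether $T_{\{X,Y\}}(g)\le t$ for some $(g,t)\in Z$.

**Proof.** We use the machine $\mathcal M'$. Let $Z_a$ consist of the pairs $(g,\lambda L)$, where $R$ runs over the real numbers exceeding $a$ and a large constant, and $g$ satisfies
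$$\sum\hat n_c(g)\le3R,\qquad\hat W(g)\le R^{-10},\qquad\Big|y_0+\sum\hat n_c(g)v_c-(e_{q_f},0)\Big|\le\frac1{20}.$$
By quantifier elimination, $Z_a$ is semialgebraic and can be computed from $a$.

If a computation $\rho$ reaches $q_f$, take for $R$ a large power of two. By Lemmas 2.2 and 2.3, the pair $(U(\gamma_\rho),\lambda L)$ is a point of $Z_a$ of the required kind. Conversely, such a point gives a path of length at most $2L$ with increasing $r$. By Lemma 2.2, its motion has length at most $4R$ and defect at most $2R^{-10}$, and ends within $1/15$ of $(e_{q_f},0)$. By Proposition 1.3, $q_f$ is reachable. An algorithm would thus solve the halting problem. ∎

## 3. Controls with uncomputable optimal time.

To obtain undecidability for a single target, we need to fit computations of all lengths into a bounded time.

Take a deterministic counter machine that on each input $a$ accepts, rejects, or runs forever, and for which no algorithm separates the accepted inputs from the rejected ones. A universal machine has this property. We simulate it as in Section 1, with $q_f$ as the accepting state. After each of its steps we insert a doubling, and then halve all counters.

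The $j$-th step now gives a motion of length $O((a+j)2^{-j})$. The whole computation has length at most $B$, where $B$ is a fixed even multiple of $a+1$. If it is infinite, its curve converges to the origin.

We enlarge this system, so that we can predict how much each letter is used. Add a coordinate $f$ with initial value $1$. In addition to the instructions, introduce the following letters:

* a letter $*$ with $v_*=-e_f$, whose guards are all $s_q$ with $q\ne q_f$;
* for each old coordinate $l$, two letters $\pm l$ with vectors $\pm e_l$ and the single guard $f$.

Motions and their defects are defined as before. We call a motion *finite* if it uses one letter at a time, with finitely many switches.

**Proposition 3.1.** From $a$ one can compute non-negative integers $\bar n_c$, with $\bar n_*=1$ and $y_0+\sum\bar n_cv_c=0$, such that the following holds for motions of zero defect with terminal values $\bar n_c$.

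(i) If $a$ is accepted, there is a finite such motion, and every finite one contains the whole computation.

(ii) If the machine runs forever, there is such a motion, but no finite one.

(iii) If $a$ is rejected, there is no such motion.

**Proof.** In cases (i) and (ii) we first follow the computation. Then we use $*$ for a unit time, and go to the origin with the letters $\pm l$. For each instruction $c$ in turn, we use $c$, starting from the origin, until $n_c=B$, and return with the letters $\pm l$. This has zero defect, because the guards of $c$ vanish on $v_c$.

So far each $n_{+l}$ is at most $B'$, for a large fixed integer multiple $B'$ of $B$. We move back and forth along each axis until $n_{+l}=B'$. Since the motion ends at the origin, $n_{-l}$ equals $B'$ plus the $l$-th coordinate of $y_0+B\sum v_c$, the sum being over the instructions. These formulas define $\bar n_c$ for all $a$.

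Conversely, consider a motion of zero defect. While $f\ne0$, the old coordinates are changed by instructions alone. In case (iii), Proposition 1.3 shows that some guard of $*$ is non-zero throughout this period. So $*$ is never used.

Finally, let the motion be finite. At a configuration with state $q\ne q_f$ and $f=1$, only instructions incident with $q$ are available. After an incoming instruction no switch is possible. After an outgoing one, a switch is possible only when $s_q=0$, that is, at the next configuration. Thus the motion must complete an accepting computation before it can use $*$. ∎

Following [2], we also consider pairs $X,Y$ in which $Y$ has zero cost. Assume that $\exp(2\pi Y)=1$, and put
$$X(x)=\exp(xY)X\exp(-xY),\qquad S^0=\{X(x)\mid x\in\mathbb R\}.$$
Moving all factors $\exp(xY)$ to the right, we see that the optimal time is
$$T(g)=\inf_xT_{S^0}\big(g\exp(-xY)\big).$$
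We define the relaxed time $\overline T(g)$ by the same formula with $\overline T_{S^0}$. This is the usual model of a drift with one arbitrarily fast control [8].

**Theorem 3.2.** For every sufficiently large $N$ there exist

(a) a finite set $S$ of rational matrices that generates $su_N$,

(b) a pair $X,Y$ with algebraic entries that generates $su_N$, where $\exp(2\pi Y)=1$ and $Y$ has zero cost,

and a number $t_0>0$, with the following property. Let $T$ and $\overline T$ be the optimal and the relaxed time of either system, and let $0<\epsilon<t_0$. Then no algorithm separates the rational $g\in SU_N$ with $T(g)\le\epsilon$ from those with $\overline T(g)\ge t_0$. In particular, no algorithm approximates $T$ or $\overline T$ within a constant factor.

**Proof.** (a) We identify $SU_2$ with the unit quaternions, with $\mathbf i=\mathrm{diag}(i,-i)$. Let $G_0\subset SU_{N_1}$ be a block-diagonal product of copies of $SU_2$. We take one copy, a *clock*, for each letter $c$, and one copy, a *sensor*, for each pair $(c,l)$ in which the coordinate $y^l$ is a guard of $c$. For each letter $b$ define a control $C_b$ with components
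$$\delta_{bc}\,\mathbf i\ \text{ in the clock }c,\qquad\delta_{bc}\,\mathbf i+v_b^l\,\mathbf k\ \text{ in the sensor }(c,l).$$

Given $a$, choose $\lambda>0$ with rational sine and cosine such that $\lambda\sum\bar n_c\le\epsilon$. Let $g_a\in G_0$ be the rational matrix with components
$$\exp(\lambda\bar n_c\mathbf i)\ \text{ in the clock }c,\qquad\exp(-\lambda y_0^l\mathbf k)\exp(\lambda\bar n_c\mathbf i)\ \text{ in the sensor }(c,l).$$

Trajectories correspond to motions by the equation $dU=\lambda U\sum C_b\,dn_b$. We claim that, for a small constant $t_0$, *a trajectory of duration less than $t_0$ ends at $g_a$ if and only if its motion has zero defect and terminal values $\bar n_c$.*

The clocks are correct precisely when the terminal values are $\bar n_c$. In this case $y$ ends at the origin, and so $|\lambda y^l|=O(t_0)<\pi/2$ throughout. In the sensor $(c,l)$ put
$$V=\exp(\lambda y_0^l\mathbf k)\,U\exp(-\lambda y^l\mathbf k).$$
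Then $V(0)=1$ and
$$dV=\lambda V\big(\mathbf i\cos(2\lambda y^l)+\mathbf j\sin(2\lambda y^l)\big)\,dn_c .\tag{3.1}$$
This is a curve of length $\lambda\bar n_c<\pi$ on the unit sphere. It ends at $\exp(\lambda\bar n_c\mathbf i)$ if and only if it follows the shortest arc to that point. By (3.1), this means that $y^l=0$ almost everywhere with respect to $dn_c$. The claim follows.

Now embed $G_0$ in $SU_N$, $N\ge N_1$. Adjoin to the $C_b$ a rational matrix $E$ such that the resulting set $S$ generates $su_N$. This is possible by Lemma 1.1, applied in a generic basis, since generation is an open condition.

The matrix $E$ is not tangent to $G_0$. So there is a smooth function on $SU_N/G_0$ whose lift to $SU_N$ has a positive derivative along $E$ near the identity. Its derivatives along the $C_b$ vanish. Hence, after decreasing $t_0$, a trajectory of duration less than $t_0$ that ends in $G_0$ cannot use $E$. Proposition 3.1 now gives
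$$\begin{array}{ll}
T(g_a)\le\epsilon&\text{if $a$ is accepted},\\
\overline T(g_a)\le\epsilon,\quad T(g_a)\ge t_0&\text{if the machine runs forever},\\
\overline T(g_a)\ge t_0&\text{if $a$ is rejected}.
\end{array}\tag{3.2}$$
This proves (a).

(b) Label the letters by a set $D\subset\mathbb Z/J$, with $J$ odd, in which all non-zero differences are distinct. Powers of two will do when $J$ is large. Put $C_j=0$ for $j\notin D$. On $\mathbb C^{N_1}\otimes\mathbb C^J$ let $X$ be block-diagonal with blocks $C_j$. Let $P$ be the cyclic shift of blocks for which $X_c=P^cXP^{-c}$ has blocks $C_{j+c}$. For $N\ge N_1J+2$, extend these matrices to $\mathbb C^N$ by $X=0$ and $P=1$.

In block $0$ the controls $X_c$, $c\in D$, act as the controls $C_c$. In any other block at most one of them is non-zero. Define a rational matrix $\hat g_a$ to be $g_a$ in block $0$, to be $\exp(\lambda\sum_c\bar n_cC_{j+c})$ in block $j\ne0$, and to be the identity on the complement. With the controls $X_c$, the motions of Proposition 3.1 then end at $\hat g_a$.

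We shall choose $Y$ so that $\exp(2\pi Y/J)=P$, which gives $X_c\in S^0$, and so that the other elements of $S^0$ cannot be used. Let $f_0,f_1$ be orthonormal vectors in the complement. Let $u$ be a unit vector in one of the clocks, with $C_cu=iu$, and put $f_2=u\otimes(1,\dots,1)/\sqrt J$. These three vectors are fixed by $P$. On their span we let $\exp(-xY)$ be the symmetric square of the plane rotation through $\beta=Jx/2$:
$$\exp(-xY)f_0=\cos^2\!\beta\,f_0+\sqrt2\sin\beta\cos\beta\,f_1+\sin^2\!\beta\,f_2 .\tag{3.3}$$
Here $Y$ has eigenvalues $0,\pm iJ$, and it annihilates $\chi=f_0+f_2$. Each of the three eigenvectors has a non-zero $f_2$-component.

On the orthogonal complement of this span, choose a generic orthonormal eigenbasis of $P$ with algebraic entries. To a vector with $P$-eigenvalue $e^{2\pi ik/J}$ we assign a $Y$-eigenvalue $i\omega$ with $\omega\equiv k \pmod J$. Since $\det P=1$, the choices with $\mathrm{tr}\,Y=0$ form a translate of a full lattice in a hyperplane. Avoiding finitely many proper affine subspaces, we make all gaps non-zero and distinct, except for the two equal gaps among $0,\pm J$.

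The vector $Xf_2=iJ^{-1/2}u\otimes e_c$ has a non-zero component in every eigenspace of $P$. The same holds if $f_2$ is replaced with the analogous vector from another clock. For a generic basis, therefore, all entries of $X$ between the fixed space of $P$ and its other eigenspaces are non-zero. By Lemma 1.1, $X$ and $Y$ generate $su_N$.

For a matrix $Z$ put $\phi(Z)=\mathrm{Im}\,(\chi^*Zf_0)$. From (3.3) we get
$$\phi(X(x))=\frac{\sin^2\beta}{J},\qquad|X(x)f_0|=\frac{\sin^2\beta}{\sqrt J}.$$
Thus $|Zf_0|\le\sqrt J\,\phi(Z)$ on the convex hull of $S^0$, and $\phi$ vanishes there only on the convex hull of the $X_c$, $c\in\mathbb Z/J$.

Suppose that a trajectory $V'=VZ$ for $S^0$, of duration less than $t_0$, ends at $V=\hat g_a\exp(-xY)$. Let $I=\int\phi(Z)\,dt\le t_0$. For small $t_0$ the trajectory stays close to $1$, and at its end
$$|Vf_0-f_0|\le\sqrt J\,I,\qquad\phi(V)\ge I/2 .$$
On the other hand, $\hat g_a$ fixes $f_0$ and $f_1$, so (3.3) gives
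$$|Vf_0-f_0|^2=2\sin^2\beta,\qquad\phi(V)\le\sin^2\beta .$$
Hence $I\le JI^2$. For $t_0<1/J$ we conclude that $I=0$ and $\sin\beta=0$.

So the trajectory uses only the $X_c$, and $\exp(xY)$ is a power of $P$. This power is trivial, since $V$ and $\hat g_a$ are block-diagonal. Applying the claim from part (a) in block $0$, we obtain (3.2) for $\hat g_a$. ∎

**Corollary 3.3.** For each of the two systems of Theorem 3.2:

(i) no computable function of a rational $g$ bounds the number of factors needed to come within $t_0/2$ of the optimal time;

(ii) it is undecidable whether $T(g)=\overline T(g)$ for a given rational $g$.

**Proof.** Take $\epsilon<t_0/2$. If $a$ is accepted, then a decomposition of its target of time less than $t_0$ contains the whole computation. A computable bound on the number of factors would bound the running time, and so decide acceptance. This proves (i).

For accepted $a$, the clocks show that no trajectory is faster than the decomposition we constructed, so $T=\overline T$ at the target. If the machine runs forever, then $T\ne\overline T$ by (3.2). Given a test for equality, we could decide acceptance by running the machine only when equality holds. ∎

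In $SU_2$, replacing two controls with their convex hull does not change the optimal time ([2], Theorem 1.4). In general control systems such extensions can lower the infimum, and these gaps are tied to abnormal extremals (see [13]). We close by showing that one clock and one sensor already produce a gap.

**Example 3.4.** In $SU_2\times U_1$ take the generators $X=(\mathbf i+\mathbf k,\,i)$ and $Y=(\mathbf i-\mathbf k,\,i)$. Let $g=\exp(t(X+Y)/2)$ with $0<t<\pi/2$. In the convex hull, $g$ is reached in time $t$.

The total time of a decomposition with $X$ and $Y$ is congruent to $t$ modulo $2\pi$. Suppose it equals $t$. Let $x$ be the time spent so far on $X$ minus the time spent on $Y$, and consider $V=U\exp(-x\mathbf k)$ in the first factor. This curve has length $t$, and its endpoint has real part $\cos t\cos x$. Hence $\cos x=1$ at the end, and $V$ is the shortest arc to $\exp(t\mathbf i)$. As in (3.1), this forces $x$ to be constant, which is impossible since $|x'|=1$. Therefore $T_{\{X,Y\}}(g)\ge t+2\pi$.
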